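\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{{\mathbf B}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\m}{{\mathbf m}}
\newcommand{\w}{{\mathbf w}}
\newcommand{\uu}{{\mathbf u}}
\newcommand{\n}{{\mathbf n}}
\newcommand{\W}{{\mathbf W}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Perfect generalization in multilayer networks with extensively many
hidden perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a tree network with extensively many hidden units, each
reading $L$ binary inputs, learns a teacher of the same architecture exactly.
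For every class of odd hidden Boolean functions we prove that the
generalization error jumps to zero at a sharp threshold, and we give the
threshold. For hidden perceptrons and large $L$ it lies at
$\al_d\simeq 1.75\,(2^{L-1}/L)^{1/2}$ examples per coupling. This is
exponentially larger than the logarithm of the number of available functions
suggests. The proof rests on an exact solution of the perceptron on the
complete Boolean cube: we find the entropy of a random linearly separable
function, and its entropy given a noisy truth table, up to terms $o(L)$.
\end{abstract}

\maketitle

A distinctive prediction of the statistical mechanics of learning is that a
network with discrete parameters can acquire a rule abruptly. For the Ising
perceptron the generalization error jumps to zero at $1.245$ examples per
coupling \cite{Gyo}. Rigorous bounds on this threshold were given in
\cite{HKST}, the underlying replica formula was proved in \cite{BKMMZ}, and
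committee machines of fixed width were treated in \cite{Aubin}. Rosen-Zvi,
Engel and Kanter \cite{REK} introduced a tree network with {\it extensively
many} hidden units, each computing an odd Boolean function of $L$ inputs. When
all such functions are admitted, their replica calculation makes both the
storage capacity and the number of examples at the transition proportional to
the logarithm of the number of functions. They expected the transition to
persist for restricted classes. They left open the large-$L$ behaviour in the
case of most interest, where the hidden units are themselves perceptrons. There
the logarithmic rule would put the transition at order $L$ examples per
coupling. In this letter we prove that the transition occurs for every class.
For hidden perceptrons we show that it lies at order $2^{L/2}/\sqrt L$, and we
find the constant. The main step is to solve a single perceptron whose training
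set is the whole Boolean cube.

The network has an odd number $N$ of hidden units. Unit $i$ receives its own
input $\xi_i\in\{\pm1\}^L$ and returns $B_i(\xi_i)=\pm1$, where
$B_i(-\xi)=-B_i(\xi)$. The output is $\sgn\sum_iB_i(\xi_i)$; Ising couplings to
the output are absorbed into the $B_i$. An odd function is specified by its
truth table on a set $\X$ of
\[
  D=2^{L-1}
\]
inputs, one from each antipodal pair. The admissible functions are described by
an arbitrary distribution $\Pi$ which is not a point mass. Examples are the
uniform distribution on a class of functions, and the law of $\sgn(\w\cdot\xi)$
for a random coupling vector $\w$.

The teacher $\B=(B_1,\dots,B_N)$ is drawn from $\Pi^{\otimes N}$ and labels
$P=\lfloor aN\rfloor$ independent uniform inputs, where $a=\al L$. The student
is drawn from $\Pi^{\otimes N}$ conditioned on reproducing these labels. The
generalization error $\eps$ is the probability, over all these choices, that
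student and teacher disagree on a new input. We let $N\to\infty$ at fixed $L$.
The analysis is built on the {\it quenched entropy}
\begin{equation}\label{defs}
  s(a)=\lim_{N\to\infty}\frac1N\,H(\B\mid\text{examples}),
\end{equation}
which for uniform $\Pi$ is the mean logarithm of the size of the version space,
per hidden unit.

We write $H$ and $I$ for Shannon entropy and mutual information in nats, $h_2$
for the binary entropy, and $\varphi,\Phi$ for the density and distribution
function of a standard Gaussian $z$. We use the relation of Guo, Shamai and
Verd\'u \cite{GSV}: if $X$ is a square integrable vector and $Z$ is an
independent standard Gaussian vector, the $r$-derivative of $I(X;\sqrt rX+Z)$ is
half the minimal mean square error in estimating $X$. We also use an elementary
bound. Let a sign with prior $(p,1-p)$ be observed through densities $p_\pm$,
and put $\beta=\int\sqrt{p_+p_-}$. Since $h_2(p)\le2\sqrt{p(1-p)}$,
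\begin{equation}\label{bhat}
  H(\text{sign}\mid\text{observation})\le2\beta\sqrt{p(1-p)}\le\beta .
\end{equation}
Gaussian noise at signal-to-noise ratio $\gamma$ has $\beta=e^{-\gamma/2}$.

The hidden layer enters the solution through the entropy of one noisy truth
table,
\begin{equation}\label{defS}
  S(r)=H\big(B\mid\sqrt{r/D}\,B+Z\big)\le De^{-r/2D},
\end{equation}
with $B\sim\Pi$ and $Z$ standard Gaussian in $\mathbb R^{\X}$. The output unit
enters through
\begin{equation}\label{defh}
  h(v)=\E\,h_2\Big(\Phi\big(z\sqrt{(1-v)/v}\big)\Big),\qquad
  \Lambda(\lambda)=\max_{0\le v\le1}\big[h(v)-\lambda v/2\big].
\end{equation}
Here $h(0)=0$, and $1-v$ plays the role of the overlap $q$ of \cite{REK}. A
change of variables gives, as $v\to0$ and $\lambda\to\infty$,
\begin{equation}\label{asy}
  h(v)\sim\kappa_0\sqrt{\frac v{2\pi}},\qquad
  \Lambda(\lambda)\sim\frac{\kappa_0^2}{4\pi\lambda},\qquad
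  \kappa_0=\int h_2(\Phi(t))\,dt\cong1.806 .
\end{equation}
The function $h$ is increasing and strictly concave. Indeed, along a Brownian
motion $x_q$ both $p=\Phi(x_q/\sqrt{1-q})$ and its spatial derivative $p'$ are
martingales. It\^o's formula gives $h'(1-q)=\frac12\E[p'^2/p+p'^2/(1-p)]$, which
is nondecreasing in $q$ because the bracket is convex in $(p,p')$. Strictness
follows since $h$ is analytic on $(0,1)$ and not linear. Hence the maximizer
$v_\lambda>0$ in (\ref{defh}) is unique and $\Lambda'(\lambda)=-v_\lambda/2$.
Since $h'(1)=1/\pi$, we have $v_\lambda=1$ for $\lambda\le2/\pi$.

We first treat an arbitrary class of hidden functions.

\begin{theorem}\label{T1}
For every $\Pi$ and $a>0$ the limit (\ref{defs}) exists and
\begin{equation}\label{ress}
  s(a)=\sup_{r\ge0}\big[S(r)-a\Lambda(r/a)\big].
\end{equation}
Wherever $s$ is differentiable, $\eps\to\pi^{-1}\arccos(1-v)$ with
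$h(v)=-s'(a)$. The threshold
\begin{equation}\label{ad}
  a_d=L\al_d=\max_{r\ge0}\ \min_{0<v\le1}\ \frac{S(r)+rv/2}{h(v)}
\end{equation}
is positive and finite. For $\al>\al_d$ all $N$ functions of the student
coincide with those of the teacher with probability tending to one. For
$\al<\al_d$ every estimator finds the teacher with probability tending to zero,
and $\liminf\eps\ge\eps_d$, where $\eps_d>0$ depends only on $\Pi$.
\end{theorem}

For $L=1$ the entropy formula is the one known for the Ising perceptron
\cite{Gyo,BKMMZ}. Our derivation follows the Hamilton--Jacobi approach of
Mourrat, Chen and Xia \cite{HJ}. Throughout it, the constants $c,C>0$ may depend
on all fixed parameters but not on $N$.

If two networks differ in $k$ hidden units, then
\begin{equation}\label{flip}
  c\sqrt{k/N}\le\Pr(\text{their outputs differ})\le C\sqrt{k/N}.
\end{equation}
To see this, note that by oddness the signs $B_i(\xi_i)$ are fair and
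independent of the set of units that disagree on the given input. The size $K$
of this set satisfies $K\le k$ and $\E K\ge k/D$, so $\E\sqrt K\ge\sqrt k/D$.
The majority changes exactly when the sum of these $K$ signs exceeds the sum of
the others in modulus, which has probability of order $\sqrt{K/N}$.

Let $\bb$ be the vector of all $N$ truth tables divided by $\sqrt D$, so that
$|\bb|^2=N$. Besides the examples we reveal $r\bb+\W_r$, where $\W$ is an
independent Brownian motion. Let $\iota(r)$ be minus the logarithm of the
posterior probability of the teacher. Put $F_N(P/N,r)=\E\iota(r)/N$,
interpolated linearly in the first argument. Denote by $\m_r$ and $\Sigma_r$ the
posterior mean and covariance of $\bb$, and by $p$ the posterior probability that
a new input has label $+1$. The chain rule, \cite{GSV} and the standard filtering
equation for $\m_r$ give
\begin{equation}\label{der}
  \partial_aF_N=-\E h_2(p),\qquad
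  \partial_rF_N=-\frac{\E|\bb-\m_r|^2}{2N},\qquad
  \partial_r^2F_N=\frac{\E\tr\Sigma_r^2}{2N}.
\end{equation}
So $F_N$ is nonincreasing, uniformly Lipschitz and convex in each variable
separately, and $F_N(0,r)=S(r)$. We pass to any subsequence along which $F_N$
converges locally uniformly, and call the limit $F$.

\begin{lemma}\label{conc}
For fixed $a$ and $r\ge0$ we have $\E|\iota-\E\iota|=o(N)$.
\end{lemma}

\begin{proof}
Flip each label independently with probability $\eta$, and let $\ell$ be the
likelihood of the resulting labels. The analogue of $\iota$ is
\begin{equation}\label{iota}
  \iota_\eta=\ln\sum_{\B'}\frac{\Pi(\B')\,\ell(\B')}{\Pi(\B)\,\ell(\B)}
  \exp\Big(\W_r\cdot(\bb'-\bb)-\frac r2|\bb'-\bb|^2\Big).
\end{equation}
The difference $\iota_\eta-\iota$ has mean at most $Ph_2(\eta)$ and satisfies
$\E e^{-(\iota_\eta-\iota)}\le1$. Hence
$\E|\iota_\eta-\iota|\le Ph_2(\eta)+2$, and it suffices to treat fixed $\eta>0$.

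Given the teacher, $\iota_\eta$ has variance $O(N)$, by bounded differences in
the examples and the Gaussian Poincar\'e inequality in $\W_r$. Its conditional
mean is invariant under permutations of the teacher's units. Now change $k$
units of the teacher, keeping the inputs, the flips and $\W_r$. By (\ref{flip})
and (\ref{iota}) the conditional mean changes by at most $C(k+\sqrt{kN})$. After
a suitable permutation, two independent teachers differ on average in
$O(\sqrt N)$ units. The conditional mean therefore fluctuates by $O(N^{3/4})$.
\end{proof}

\begin{lemma}\label{cav}
Suppose that $F(a,\cdot)$ is differentiable at $r>0$, and put
$v=-2\partial_rF(a,r)$. Along some sequence $r_N\to r$ the law of $p$ converges
to that of $\Phi(z\sqrt{(1-v)/v})$. Moreover, for all $a'\ge0$,
\begin{equation}\label{sub}
  F(a',r)\ge F(a,r)-(a'-a)h(v).
\end{equation}
\end{lemma}

\begin{proof}
By convexity, for $r\le r'\le r+\delta$ the quantity $\E|\bb-\m_{r'}|^2/N$
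differs from $v$ by an amount that vanishes when $N\to\infty$ and then
$\delta\to0$. Since $\m$ is a martingale, $\E|\m_{r'}-\m_r|^2/N$ vanishes in the
same limit. It\^o's formula applied to (\ref{iota}) with $\eta=0$ gives
\[
  \iota(r)-\iota(r+\delta)=\frac12\int_r^{r+\delta}|\bb-\m_{r'}|^2dr'
  +\int_r^{r+\delta}(\bb-\m_{r'})\cdot d\W_{r'} .
\]
The last term is $O(\sqrt N)$ in $L^2$, and the left side concentrates by
Lemma~\ref{conc}. Dividing by $N\delta$, we obtain $|\bb-\m_r|^2/N\to v$ in
$L^1$.

By (\ref{der}) there is $r_N\in[r,r+N^{-1/2}]$ with
$\E\tr\Sigma_{r_N}^2\le N^{3/2}$. We work at $r_N$, where
$|\bb-\m|^2/N\to v$ still holds. Its posterior average gives $|\m|^2/N\to1-v$,
and hence $\bb\cdot\m/N\to1-v$. Jointly with the data, a posterior sample has the
same law as the teacher. For two samples, $(\bb^1-\m)\cdot(\bb^2-\m)$ has second
moment $\E\tr\Sigma^2=o(N^2)$. Therefore $\bb^1\cdot\bb^2/N\to1-v$.

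Now $\E p^k$ is the probability that $k$ posterior samples all label a new input
$+1$. Their fields $N^{-1/2}\sum_iB^l_i(\xi_i)$ are normalized sums of
independent, bounded, centered terms, with covariances $\bb^l\cdot\bb^{l'}/N$.
The central limit theorem thus identifies all limiting moments of $p$. In
particular $\E h_2(p)\to h(v)$, and convexity of $F_N$ in $a$ gives (\ref{sub}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For $0\le t<a$ put
\[
  U(t)=\sup_{r\ge0}\Big[F(t,r)-(a-t)\Lambda\Big(\frac r{a-t}\Big)\Big].
\]
This function is Lipschitz, $U(0)$ is the right side of (\ref{ress}), and
$U(t)\to F(a,0)$ as $t\to a$. The bracket tends to zero as $r\to\infty$, so
$U\ge0$.

We claim that $U'(t)=0$ wherever the derivative exists. This is clear if
$U(t)=0$. Otherwise the supremum is attained. It is attained at some $r>0$,
because the bracket is nondecreasing for $r\le2(a-t)/\pi$. At this point the
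convex function $F(t,\cdot)$ is touched from above by a differentiable function.
It is therefore differentiable there, and Lemma~\ref{cav} applies with
$v=v_{r/(a-t)}$. The $t$-derivative of $(a-t)\Lambda(r/(a-t))$ is $-h(v)$. So
(\ref{sub}) gives $U(t')\ge U(t)+o(|t'-t|)$ on both sides of $t$, which proves
the claim. Thus $U$ is constant, and (\ref{ress}) follows.

Let $s$ be differentiable at $a$, and let $p_0$ denote $p$ at $r=0$. By
convexity $\E h_2(p_0)\to-s'(a)$. Take $r$ and $v$ as in Lemma~\ref{cav}. As
$r\to0$, (\ref{sub}) forces $h(v)\to-s'(a)$. Since $p_0$ is a conditional
expectation of $p$ and $h_2''\le-4$,
\[
  2\E(p-p_0)^2\le\E h_2(p_0)-\E h_2(p).
\]
The right side vanishes when $N\to\infty$ and then $r\to0$. So $p_0$ has the
limit law of Lemma~\ref{cav} with $h(v)=-s'(a)$, and
$\eps=2\E p_0(1-p_0)\to\pi^{-1}\arccos(1-v)$.

The minimum in (\ref{ad}) is positive and upper semicontinuous in $r$. It tends
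to zero as $r\to\infty$, as one sees from (\ref{defS}) by taking $v=r^{-3}$. The
maximum is therefore attained at some $r_d$. By (\ref{ress}), $s(a)=0$ exactly
when $a\ge a_d$. The function $S(r_d)-a\Lambda(r_d/a)$ lies below $s(a)$ and
vanishes at $a_d$ with slope $-h(v_{r_d/a_d})<0$. Since $s$ is convex,
$-s'\ge h(v_{r_d/a_d})$ throughout $(0,a_d)$. As $\eps$ is nonincreasing in $P$,
this gives the lower bound $\eps_d$ for every $a<a_d$. For such $a$, any
estimator equals the teacher with probability at most
$\Pr(\iota<Ns/2)+e^{-Ns/2}$, which tends to zero by Lemma~\ref{conc}.

For $a>a_d$ we have $\eps\to0$. By (\ref{flip}) the student then differs from
the teacher in $o(N)$ units with probability tending to one. Such students are
excluded by an annealed estimate, as in \cite{HKST}. The expected number of
consistent networks that differ from the teacher in between $1$ and $\delta N$
units is at most
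\[
  \sum_{1\le k\le\delta N}\binom Nk\,2^{Dk}\,e^{-c\sqrt{kN}},
\]
and this tends to zero for small $\delta$.
\end{proof}

We now turn to hidden perceptrons, $B(x)=\sgn(\w\cdot x)$, with $\w$ standard
Gaussian in $\mathbb R^L$. This is the usual spherical measure on the couplings.
To evaluate $S$ we must solve one perceptron to which {\it all} $D$ inputs are
presented with noisy labels. The inputs are now deterministic and exponentially
numerous, so the theory for independent examples \cite{OpHa,BKMMZ} does not
apply.

We allow any symmetric channel. Each entry $B(x)$, $x\in\X$, independently
produces an output $Y_x$ with density $p_{B(x)}$, and an involution of the output
space exchanges the two output laws. Gaussian noise, label flips, erasures and
the noiseless channel are examples. Let $\CC(p)$ be the mutual information across
the channel when its input is $+1$ with probability $p$, and put
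\begin{equation}\label{kappa}
  \kappa=\int\CC(\Phi(t))\,dt .
\end{equation}
The noiseless channel has $\kappa=\kappa_0$.

\begin{theorem}\label{T2}
As $L\to\infty$,
\begin{equation}\label{HB}
  H(B)=(L-1)\ln\frac DL+L\ln\Big(\kappa_0\sqrt{\frac e{2\pi}}\Big)+o(L),
\end{equation}
and for every fixed symmetric channel with $\kappa>0$,
\begin{equation}\label{HBY}
  H(B\mid Y)=L\ln\frac{\kappa_0}{\kappa}+o(L).
\end{equation}
\end{theorem}

For instance, revealing a random fraction $\theta$ of the truth table leaves
$L\ln(1/\theta)+o(L)$ nats undetermined. For comparison, the number of linearly
separable odd functions is at most $2\sum_{k<L}\binom{D-1}k\le2^{L^2}$
\cite{Cover}; see \cite{count} for lower bounds. The entropy (\ref{HB}) lies
about $0.83L$ below the logarithm of the first of these bounds.

The proof has two parts. We first reveal $\w$ so accurately that only of order
$L$ entries of the truth table remain uncertain, and solve the resulting local
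problem. We then show that $Y$ already contains almost all that was revealed
about $B$. Write $\w=\w_0+\tau\uu$, where $\w_0$ and $\uu$ are independent
centered Gaussian vectors with coordinate variances $1-\tau^2$ and $1$. Put
\[
  t_x=\frac{\w_0\cdot x}{\tau\sqrt L},\qquad g_x=\frac{\uu\cdot x}{\sqrt L},
  \qquad \rho=\frac{D\tau}{\sqrt{2\pi}\,L},
\]
so that $B(x)=\sgn(t_x+g_x)$. We always take $L$ large and
$\tau\le\tau_0=L^{50}2^{-L}$. Since the channel is symmetric, we may choose the
representatives forming $\X$ independently and uniformly from their antipodal
pairs.

Let $k$ be fixed, and let $x^1,\dots,x^k$ have a nonsingular overlap matrix
$R_{\mu\nu}=x^\mu\cdot x^\nu/L$. Then $\det R\ge L^{-k}$, and on any fixed
bounded set the joint density of their offsets $t_x$ is
\begin{equation}\label{corr}
  (\rho L/D)^k\,(\det R)^{-1/2}\,\big(1+O(2^{-L})\big).
\end{equation}
So the offsets resemble a Poisson process of intensity $\rho L$, as is familiar
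from number partitioning \cite{NPP}. They are far from independent, however,
since $L$ of them determine all the others. We therefore use only estimators
built from terms that involve a bounded number of inputs.

Let $M(\rho)$ be the minimal mean square error in estimating $\uu$ from
$(\w_0,Y)$. Revealing $\w_0$ amounts to observing $\w$ in Gaussian noise at
signal-to-noise ratio $\tau^{-2}-1$. Hence $I(\w;\w_0)=L\ln(1/\tau)$, and
\cite{GSV} and the chain rule give
\begin{equation}\label{imm}
  -\rho\,\partial_\rho I(\w;\w_0\mid Y)=M(\rho),\qquad
  \rho\,\partial_\rho I(\w;Y\mid\w_0)=L-M(\rho).
\end{equation}
For $b>0$ let $v(b)\in(0,1)$ be the solution of $1-v=b\sqrt v$.

\begin{lemma}\label{mp}
Fix the channel and $\rho>0$. There are values $v\in(0,1)$ arbitrarily close to
$v(\rho\kappa)$ with two properties. First, $\limsup M(\rho)/L\le v$. Second,
there are predictions $\hat g_x$, computed from $\w_0$ and the outputs other than
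$Y_x$, such that
\begin{equation}\label{palm}
  \frac1L\,\E\sum_{x\in\X}\Psi(t_x,g_x,\hat g_x)\to
  \rho\int dt\;\E\Psi(t,g,\hat g)
\end{equation}
for every bounded, almost everywhere continuous $\Psi$ that vanishes for large
$|t|$. Here $\hat g$ and $g-\hat g$ are independent centered Gaussians with
variances $1-v$ and $v$.
\end{lemma}

\begin{proof}
Call the inputs $x$ rows and the coordinates $j$ columns, and put
$A_{xj}=x_j/\sqrt L$. We run a fixed number of steps of the cavity iteration
\cite{cavity}
\begin{equation}\label{bp}
  \hat g^{\,n}_{x\to j}=\sum_{i\ne j}A_{xi}\,\hat u^{\,n}_{i\to x},\qquad
  \hat u^{\,n+1}_{j\to x}=\sum_{x'\ne x}A_{x'j}\,
  f_n\big(t_{x'},Y_{x'},\hat g^{\,n}_{x'\to j}\big),\qquad \hat u^0=0 .
\end{equation}
Each $f_n$ is {\it admissible}: it is a finite sum of terms
$\chi(t)\psi(y)\hat g^{\,d}$, with $\chi$ smooth and compactly supported and
$\psi$ bounded. The estimate $\hat u_j$ is the last column sum, with no row
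omitted. The prediction $\hat g_x$ is the following row sum, with no column
omitted and with row $x$ deleted from the whole iteration.

We need one identity. For a row of independent fair signs, a smooth function $G$
and a set $J$ of columns,
\begin{equation}\label{row}
  \E_x\Big[G(g_x)\prod_{j\in J}x_j\Big]
  =\E_x\big[G^{(|J|)}(g'_x)\big]\prod_{j\in J}\frac{u_j}{\sqrt L}.
\end{equation}
Here $g'_x$ is $g_x$ with the signs in $J$ replaced by independent uniform
variables on $[-1,1]$. The identity is the fundamental theorem of calculus,
applied once for each $j\in J$.

{\it The iteration on a tree.} Consider first a random tree of alternating rows
and columns. Each column carries a fresh standard Gaussian $u$. Its children are
rows, whose offsets form a Poisson process of intensity $\rho L$. Each row has
$L$ adjacent columns and fresh fair signs, and it produces its output from
$\sgn(t+g)$ through the channel.

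Suppose that the messages at step $n$ have bounded moments of all orders, and
that $\E u\hat u$ and $\E\hat u^2$ tend to $1-v_n$. Initially $v_0=1$. The
messages entering a row are independent. So $(g,\hat g)$ converges, with all
moments, to the Gaussian pair of the lemma with $v=v_n$. Put
\[
  Q(y\mid\zeta)=\Phi(\zeta/\sqrt{v_n})\,p_+(y)+\Phi(-\zeta/\sqrt{v_n})\,p_-(y),
  \qquad f^*=\partial_\zeta\ln Q(y\mid\zeta)\big|_{\zeta=t+\hat g},
\]
and $\langle f,f'\rangle=\int dt\,\E_{\hat g}\int dy\,Q(y\mid t+\hat g)\,ff'$.
Given the $u$ of a parent column, its next message is a Poisson sum. By
(\ref{row}), applied to the parent's sign alone, its mean tends to
$\rho\langle f_n,f^*\rangle u$. Its variance tends to $\rho\|f_n\|^2$, and its
higher cumulants tend to zero. After multiplying $f_n$ by a suitable constant,
we recover the induction hypothesis with
\[
  1/v_{n+1}=1+\rho\,\langle f_n,f^*\rangle^2/\|f_n\|^2 .
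\]
Two integrations by parts give
\[
  \sqrt{v_n}\,\|f^*\|^2=-\int\CC''(\Phi)\,\varphi^2dt
  =-\int t\,\CC'(\Phi)\,\varphi\,dt=\kappa .
\]
Admissible functions are dense for this norm, because $Q\le p_++p_-$ and
polynomials are dense in Gaussian $L^2$. We can thus follow the recursion
$1/v_{n+1}=1+\rho\kappa/\sqrt{v_n}$ as closely as we wish for any fixed number of
steps. That recursion decreases to $v(\rho\kappa)$.

{\it Transfer to the cube.} By the method of moments it remains to show that
\begin{equation}\label{mom}
  \frac1L\,\E\sum_ju_j^{\,d}\,\hat u_j^{\,d'}\qquad\text{and}\qquad
  \frac1L\,\E\sum_x\chi(t_x)\,g_x^{\,d}\,\hat g_x^{\,d'}
\end{equation}
have the same limits as the corresponding moments at the root of the tree, where
the offset of a root row is integrated against $\rho\,dt$. We use a tree
expansion in the manner of \cite{BLM}. The additional point is to control the
determinant in (\ref{corr}).

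Expanding (\ref{bp}) writes each quantity in (\ref{mom}) as a sum over labellings
of finitely many rooted trees by rows and columns. No vertex has the label of its
grandparent. Group the labellings by their pattern of coincidences. A pattern is
a connected bipartite multigraph $\Gamma$, with $k$ distinct rows, say. Each term
is bounded by a polynomial in $L$ and $|\uu|$, and it vanishes unless all $k$
offsets lie in a fixed bounded set.

Linearly dependent rows are negligible. Indeed, choose a basis of $k'<k$ among
them. Its span contains at most $2^{k'}$ sign vectors. If all $2^{k'}$ sign
patterns occur among its columns, the only sign vectors in its span are the basis
vectors and their negatives. The bases in question are therefore an exponentially
small fraction of all $k'$-tuples. By (\ref{corr}) their total contribution is
exponentially small. Linearly independent rows with some $|R_{\mu\nu}|>L^{-2/5}$,
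$\mu\ne\nu$, are negligible for the same reason, since they form a fraction
$O(e^{-L^{1/5}/2})$ of all tuples.

For the remaining rows, average over the outputs and integrate the offsets using
(\ref{corr}). Row $\mu$ leaves a factor $G_\mu(g_{x^\mu})$. This is either a
multiple of a power of $g$, or a linear combination of functions
$\int_{-g}^\infty\chi$ and $\int_{-\infty}^{-g}\chi$. It is smooth, with
polynomially bounded derivatives. The sum over rows becomes $(\rho L)^k$ times an
expectation over independent uniform rows, with the weight
\[
  (\det R)^{-1/2}=\exp\sum_{l\ge2}\frac{(-1)^l}{2l}\tr(R-1)^l .
\]
Expand the weight to a large fixed order, so that the remainder is negligible,
and then drop the restriction on the rows. Every term other than $1$ is a product
of closed walks $R_{\mu_1\mu_2}\cdots R_{\mu_l\mu_1}$ in which consecutive rows
are distinct. Substitute $R_{\mu\nu}=\sum_jA_{x^\mu j}A_{x^\nu j}$ and group
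again. This gives connected multigraphs $\Gamma'\supseteq\Gamma$.

Let $\Gamma'$ have $V$ vertices and edge multiplicities $n_e$. Apply (\ref{row})
to each row, taking for $J$ its edges of odd multiplicity. The contribution of
$\Gamma'$ is then
\[
  O\big(L^{\,V-1-\sum_e\lceil n_e/2\rceil}\big).
\]
It tends to zero unless the underlying simple graph is a tree and all $n_e\le2$.
In a tree, a closed walk through two distinct rows uses each edge of the path
between them at least twice. The connected graph $\Gamma$ also contains that
path, so some $n_e\ge3$. Thus only the term $1$ of the determinant survives.

For a surviving pattern, let $d_j$ and $d_\mu$ count the edges of multiplicity
one at column $j$ and row $\mu$. By (\ref{row}) and the central limit theorem for
$g'_x$ given $\uu$, its contribution tends to
\[
  \rho^k\prod_j\E z^{d_j}\prod_\mu\E G_\mu^{(d_\mu)}(z),
\]
where $d_j$ is increased by $d$ at a root column. A path that does not backtrack
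in a tree is a geodesic. So the tree-shaped patterns are exactly those in which
two vertices share a label only if their parents do. These are precisely the
patterns in the expansion on the random tree. There the Poisson offsets supply
the same factor $(\rho L)^k$, and (\ref{row}) gives the same limits.
\end{proof}

An estimator gives only an upper bound on an error. Nevertheless, the two
estimators of Lemma~\ref{mp} bound the information from opposite sides. This is
an area argument of the kind used in coding theory and linear estimation
\cite{area}.

\begin{lemma}\label{loc}
For a fixed channel and fixed $\rho$, we have
$I(\w;Y\mid\w_0)/L\to i(\rho\kappa)$, where
\begin{equation}\label{defi}
  i(b)=\int_0^b\sqrt{v(b')}\,db'=\frac{1-v(b)-\ln v(b)}2 .
\end{equation}
As $b\to\infty$, $i(b)=\ln b+\frac12+o(1)$.
\end{lemma}

\begin{proof}
Put $b=\rho\kappa$. By (\ref{imm}), Lemma~\ref{mp} and Fatou's lemma, the lower
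limit is at least $\int_0^b(1-v(b'))\,db'/b'=i(b)$.

For the upper limit, keep each output independently with probability $\theta$.
This defines a symmetric channel with outputs $Y^\theta$ and constant
$\theta\kappa$. Moreover,
\[
  \partial_\theta I(\w;Y^\theta\mid\w_0)=\sum_x\E\,\CC(p_x),
\]
where $p_x$ is the probability that $B(x)=1$ given $\w_0$ and the kept outputs
other than $Y_x$. By concavity $\E[\CC(p_x)\mid\w_0]\le\CC(\Phi(t_x))$. So the
sum is at most $2bL$. The terms with $|t_x|>K$ contribute at most
$2\rho L\int_{|t|>K}\CC(\Phi(t))\,dt$.

For the other terms, use Lemma~\ref{mp} for $Y^\theta$. Bound $\CC(p_x)$ by the
tangent to $\CC$ at $\Phi((t_x+\hat g_x)/\sqrt v)$, with this point clipped to
$[\delta,1-\delta]$. The tangent is linear, so under the expectation we may
replace $p_x$ by the indicator of $t_x+g_x>0$. Then (\ref{palm}) applies. Letting
$\delta\to0$, $K\to\infty$ and $v\to v(\theta b)$, we get
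\[
  \limsup\frac1L\,\partial_\theta I(\w;Y^\theta\mid\w_0)\le b\sqrt{v(\theta b)}.
\]
Integration over $0<\theta<1$ gives $i(b)$. The closed form and the asymptotics
follow from $1-v=b\sqrt v$.
\end{proof}

It remains to remove $\w_0$. In the next two lemmas the channel may depend on
$L$, subject to $1-\beta\ge L^{-3}$ with $\beta$ as in (\ref{bhat}). From now on
$c$ and $C$ are absolute constants. Put $\delta_L=L^{40}2^{-L}$.

\begin{lemma}\label{dir}
There are a unit vector $\hat\n(Y)$ and an event $\mathcal E$, determined by
$(\w,Y)$ and of probability at least $1-L^{-17}$, on which $|\w|^2\le2L$ and the
angle between $\hat\n$ and $\w$ is at most $30\delta_L$.
\end{lemma}

\begin{proof}
We show that the thin slab $T=\{x\in\{\pm1\}^L:0<\w\cdot x<\delta_L\}$ spreads in
every direction orthogonal to $\w$. Start with a wider window, the centered
Gaussian density $\chi$ of standard deviation $L^{-20}$. For $x$ uniform on the
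cube and $j\ne l$,
\[
  \E_x[x_jx_l\chi(\w\cdot x)]=-\int\frac{d\omega}{2\pi}\,
  e^{-\omega^2/2L^{40}}\sin(\omega w_j)\sin(\omega w_l)
  \prod_{i\ne j,l}\cos(\omega w_i).
\]
For $j=l$ the same formula holds with a plus sign and cosines throughout. Since
$\E|\cos(\omega w_i)|\le e^{-c\min(\omega^2,1)}$, the range $|\omega|>L^{-2/5}$
contributes at most $CL^{20}e^{-cL^{1/5}}$ in mean modulus. On the remaining
range we use Taylor expansion, assuming $\max_i|w_i|\le\ln L$ and
$L/2\le|\w|^2\le2L$. Outside an event of superpolynomially small probability,
this yields
\begin{equation}\label{cov}
  \E_x[xx^{\sf T}\chi(\w\cdot x)]=\frac1{\sqrt{2\pi}\,|\w|}
  \Big(1-\frac{\w\w^{\sf T}}{|\w|^2}+o(1)\Big)
\end{equation}
in operator norm. By symmetry $\E_x[x\chi(\w\cdot x)]=0$.

Now let $\Delta=\delta_L^{-1}1_{(0,\delta_L)}-\chi$, which has integral zero. For
$x'\ne\pm x$ the covariance of $(\w\cdot x,\w\cdot x')$ has eigenvalues at least
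$2$. The mixed second derivative of the joint density is therefore bounded, and
\[
  |\E\,\Delta(\w\cdot x)\Delta(\w\cdot x')|
  \le C\Big(\int|t\Delta(t)|\,dt\Big)^2\le CL^{-40}.
\]
In the average over $x$ and $x'$, the pairs $x'=\pm x$ contribute at most
$C2^{-L}/\delta_L=CL^{-40}$. Hence $\E_x[f(x)\Delta(\w\cdot x)]$ has second
moment at most $CL^{-40}$ whenever $|f|\le1$. With probability $1-CL^{-18}$ its
modulus is at most $L^{-10}$ for all monomials $f$ of degree at most two.

On these events $|T|\ge L^{39}$. For every unit vector $\n\perp\w$ and $x$
uniform in $T$, the variable $\n\cdot x$ has mean $O(L^{-9})$ and second moment
at least $1/2$. Since $|\n\cdot x|\le\sqrt L$, its negative part has mean at
least $1/(5\sqrt L)$. So $\n\cdot x\le-1/(10\sqrt L)$ for at least $L^{37}$
points of $T$, no two of which are antipodal. The vector
$\cos\vartheta\,\w/|\w|+\sin\vartheta\,\n$ misclassifies all these points when
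$30\delta_L<\vartheta\le\pi$.

Let $\hat\n$ be a unit coupling vector of a maximum likelihood linearly separable
function. A function at Hamming distance $d$ from $B$ has likelihood at least
that of $B$ with probability at most $\beta^d$. Since
$2^{L^2}\beta^{L^{37}}\le e^{-L}$, the lemma follows.
\end{proof}

\begin{lemma}\label{rem}
For $\rho\ge1$ and $\tau\le\tau_0$,
\begin{equation}\label{sand}
  \ln\frac1\tau-C\le I(\w;\w_0\mid B)\le I(\w;\w_0\mid Y)
  \le\ln\frac1\tau+C\ln L+\frac{CL}{\rho(1-\beta)} .
\end{equation}
\end{lemma}

\begin{proof}
The variables $\w_0,\w,\w/|\w|,B,Y$ form a Markov chain. This gives the middle
inequality, and it bounds $I(\w;\w_0\mid B)$ below by the same information given
$\w/|\w|$. The latter belongs to a scalar Gaussian channel with input $|\w|$.
Since $|\w|$ has a bounded density, it is at least $\ln(1/\tau)-C$.

For the last inequality, take first $\tau=\tau_0$. Split $\w$ into its components
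along and orthogonal to $\hat\n(Y)$, and use the capacity bound for Gaussian
channels. The first component carries at most $\frac12\ln(1+L/\tau_0^2)$. For the
second, conditioning on whether $\mathcal E$ holds costs at most $\ln2$. On
$\mathcal E$ this component has length at most $L^{41}2^{-L}=o(\tau_0)$ and
carries $o(1)$. The complement, of probability $\eta\le L^{-17}$, contributes at
most $\frac12\eta L\ln(1+1/(\eta\tau_0^2))=o(1)$. So the information at $\tau_0$
is at most $\ln(1/\tau_0)+C\ln L$. By (\ref{imm}) it now suffices to integrate
the bound
\begin{equation}\label{hebb}
  M(\rho)\le C+\frac{CL}{\rho(1-\beta)},\qquad\tau\le\tau_0 .
\end{equation}

We prove (\ref{hebb}) with a Hebb rule. Let $\psi$ be the multiple of
$(p_+-p_-)/(p_++p_-)$ that has mean $\pm1$ under $p_\pm$. Its second moment is
$[\frac12\int(p_+-p_-)^2/(p_++p_-)]^{-1}\le1/(1-\beta)$. Put
\[
  {\mathbf V}=\sum_{x\in\X:\,|t_x|\le1}\frac x{\sqrt L}\,
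  \big[\psi(Y_x)-2\Phi(t_x)+1\big],\qquad
  G(g)=\int_{-1}^1\sgn(t+g)\,dt,\qquad c_1=\E\,zG(z).
\]
By (\ref{corr}), $\E\,\uu\cdot{\mathbf V}=c_1\rho L(1+O(2^{-L}))$. The diagonal
terms of $\E|{\mathbf V}|^2$ sum to at most $C\rho L/(1-\beta)$. As $G$ is odd,
its Hermite expansion gives $\E G(g_x)G(g_{x'})=c_1^2R+O(|R|^3)$ for two rows of
overlap $R$. By (\ref{corr}) the off-diagonal terms therefore sum to
\[
  \rho^2L^2\Big(\E\Big[\frac{c_1^2R^2+O(R^4)}{\sqrt{1-R^2}};\,|R|<1\Big]
  +O(2^{-L})\Big)=c_1^2\rho^2L\,\big(1+O(1/L)\big).
\]
The best multiple of ${\mathbf V}$ has mean square error
$L-(\E\,\uu\cdot{\mathbf V})^2/\E|{\mathbf V}|^2$, which gives (\ref{hebb}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The chain rule gives
\begin{align}
  H(B)&=I(\w;B\mid\w_0)+L\ln(1/\tau)-I(\w;\w_0\mid B),\nonumber\\
  H(B\mid Y)&=H(B\mid Y,\w_0)+I(\w;\w_0\mid Y)-I(\w;\w_0\mid B),\label{chain}
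\end{align}
and $H(B\mid Y,\w_0)=I(\w;B\mid\w_0)-I(\w;Y\mid\w_0)$. Fix $\rho\ge1$. Apply
Lemmas~\ref{loc} and~\ref{rem} to the given channel and to the noiseless one. Up
to errors $O(L/\rho)+o(L)$,
\[
  H(B)=L\,i(\rho\kappa_0)+(L-1)\ln\frac D{\sqrt{2\pi}\,L\rho},\qquad
  H(B\mid Y)=L\,[\,i(\rho\kappa_0)-i(\rho\kappa)\,].
\]
Letting $\rho\to\infty$ gives (\ref{HB}) and (\ref{HBY}).
\end{proof}

We can now return to the multilayer network. Let $\kappa(\gamma)$ be the constant
(\ref{kappa}) of the Gaussian channel $Y_x=\sqrt\gamma\,B(x)+Z_x$.

\begin{theorem}\label{T3}
For hidden perceptrons with spherically distributed couplings, as $L\to\infty$,
\begin{equation}\label{main}
  \al_d\sim c_*\sqrt{\frac{2^{L-1}}L},\qquad
  c_*^2=\frac{4\pi}{\kappa_0^2}\,\max_{\gamma>0}\,
  \gamma\ln\frac{\kappa_0}{\kappa(\gamma)} .
\end{equation}
For $\al=\hat\al\sqrt{2^{L-1}/L}$ with $\hat\al>0$ fixed, the quenched entropy
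satisfies
\begin{equation}\label{scal}
  \frac sL\to\sup_{\gamma>0}\Big[\ln\frac{\kappa_0}{\kappa(\gamma)}
  -\frac{\kappa_0^2\hat\al^2}{4\pi\gamma}\Big].
\end{equation}
\end{theorem}

Numerical quadrature places the maximum in (\ref{main}) near $\gamma=1.2$ and
gives $c_*\cong1.75$. These decimal values are not used in the proof.

\begin{proof}
By Theorem~\ref{T2} and monotonicity,
$S(D\gamma)/L\to\ln(\kappa_0/\kappa(\gamma))$ locally uniformly on $(0,\infty)$.
We first show that $\gamma S(D\gamma)/L$ is uniformly small for small and for
large $\gamma$.

For $\gamma\le L^{-2}$ this follows from $S\le L^2$, and for $\gamma\ge L^2$ from
(\ref{defS}). Let $L^{-2}\le\gamma\le100\ln L$ and $\beta=e^{-\gamma/2}$.
Applying (\ref{bhat}) to each entry gives $H(B\mid Y,\w_0)\le C\beta\rho L$. With
$\rho=(\beta(1-\beta))^{-1/2}$, Eqs.~(\ref{sand}) and (\ref{chain}) then yield
\[
  S(D\gamma)\le CL\sqrt{\beta/(1-\beta)}+C\ln L .
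\]
This suffices, since $\gamma\sqrt{\beta/(1-\beta)}$ vanishes at both ends.

Finally let $100\ln L\le\gamma\le L^2$. Regard the observation as two independent
ones, at ratios $1$ and $\gamma-1$, and apply Lemma~\ref{dir} to the first. On
$\mathcal E$ it determines $B(x)$ unless $|\hat\n\cdot x|\le30\sqrt L\,\delta_L$.
On $\mathcal E$ these exceptional inputs satisfy $|\w\cdot x|\le CL\delta_L$, so
their expected number is at most $L^{41}$. Apply (\ref{bhat}) to them with the
second observation, and bound the entropy by $L^2$ off $\mathcal E$. This gives
$S(D\gamma)\le L^{-14}+2L^{41}e^{-\gamma/2}$, which again suffices. Consequently
\begin{equation}\label{rS}
  \max_r\,rS(r)\sim LD\,\max_\gamma\,\gamma\ln\frac{\kappa_0}{\kappa(\gamma)} .
\end{equation}

Now take $a$ of order $(\max_rrS(r))^{1/2}$ in (\ref{ress}), and fix a large $K$.
For $r\le Ka$ the bracket is negative, since $a\Lambda(K)>L^2\ge S(0)$. For
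$r>Ka$, (\ref{asy}) shows that it equals $S(r)-\kappa_0^2a^2/(4\pi r)$, up to a
relative error in the second term that vanishes as $K\to\infty$. The maximizer of
$rS(r)$ lies in this second range, because $S\le L^2=o(a)$. Since $s(a)>0$
exactly when $a<a_d$, we obtain
\begin{equation}\label{gen}
  a_d\sim\frac2{\kappa_0}\big(\pi\max_r\,rS(r)\big)^{1/2}.
\end{equation}
Together with (\ref{rS}) this is (\ref{main}). The same estimates show that the
bracket is negative unless $\gamma=r/D$ lies in a fixed compact subset of
$(0,\infty)$. There, divided by $L$, it converges uniformly to the bracket in
(\ref{scal}). Both suprema are nonnegative, so (\ref{scal}) follows.
\end{proof}

The exponential rate is unchanged if all linearly separable functions receive
equal weight, as in the restricted trace of \cite{REK}. The coupling vectors of
each function form a pointed cone with at least $L$ facets. So at least $L$
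entries of its truth table can each be reversed without leaving the class. Bound
$H(B\mid Y)$ below by the sum of the entropies of the entries, each given $Y$ and
all the other entries. This gives $S(D)\ge cL$. On the other hand, $S\le L^2$ and
(\ref{defS}) give $rS(r)\le CDL^3$. The derivation of (\ref{gen}) applies
unchanged, and so $c\sqrt{D/L}\le\al_d\le C\sqrt{DL}$ for this measure. We have
not determined its exact prefactor.

In conclusion, a tree network with extensively many Boolean hidden units and
Ising output couplings passes discontinuously to perfect generalization for every
class of odd hidden functions, at the point (\ref{ad}). The number of functions
in the class does not set this point. A hidden perceptron carries about $L^2$
bits, yet the network needs of order $\sqrt{L2^L}$ examples per hidden unit to
identify its teacher. The reason can be read off from Theorem~\ref{T2}. An
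entropy of order $L$ remains when a unit is known up to about $L$ of its $D$
entries. Errors of this size in all units change the output only with probability
of order $\sqrt{L/D}$. Our results take $N\to\infty$ before $L\to\infty$, and
they concern the information in the examples. Whether an efficient learning rule
reaches $\al_d$, and how the transition is rounded when $N$ is comparable to
$2^L$, remain open.

\begin{thebibliography}{99}

\bibitem{Gyo} E. Gardner and B. Derrida, J. Phys. A {\bf 22}, 1983 (1989);
G. Gy\"orgyi, Phys. Rev. A {\bf 41}, 7097 (1990); H. Sompolinsky, N. Tishby, and
H. S. Seung, Phys. Rev. Lett. {\bf 65}, 1683 (1990).

\bibitem{HKST} D. Haussler, M. Kearns, H. S. Seung, and N. Tishby, Mach. Learn.
{\bf 25}, 195 (1996).

\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and
L. Zdeborov\'a, Proc. Natl. Acad. Sci. USA {\bf 116}, 5451 (2019).

\bibitem{Aubin} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and
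L. Zdeborov\'a, arXiv:1806.05451.

\bibitem{REK} M. Rosen-Zvi, A. Engel, and I. Kanter, Phys. Rev. Lett. {\bf 87},
078101 (2001), arXiv:cond-mat/0104011; see also Phys. Rev. E {\bf 66}, 036138
(2002).

\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, IEEE Trans. Inf. Theory
{\bf 51}, 1261 (2005).

\bibitem{HJ} J.-C. Mourrat, Ann. H. Lebesgue {\bf 4}, 453 (2021); H.-B. Chen,
J.-C. Mourrat, and J. Xia, Ann. H. Lebesgue {\bf 5}, 1161 (2022); H.-B. Chen and
J. Xia, Commun. Math. Phys. {\bf 400}, 1861 (2023).

\bibitem{OpHa} M. Opper and D. Haussler, Phys. Rev. Lett. {\bf 66}, 2677 (1991).

\bibitem{Cover} T. M. Cover, IEEE Trans. Electron. Comput. {\bf EC-14}, 326
(1965).

\bibitem{count} Yu. A. Zuev, Soviet Math. Dokl. {\bf 39}, 512 (1989); X. Xie,
arXiv:2609.29756.

\bibitem{NPP} H. Bauke, S. Franz, and S. Mertens, J. Stat. Mech. P04003 (2004);
C. Borgs, J. Chayes, S. Mertens, and C. Nair, Random Struct. Algorithms {\bf 34},
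217 (2009).

\bibitem{cavity} M. M\'ezard, J. Phys. A {\bf 22}, 2181 (1989); S. Rangan, in
{\it Proc. IEEE Int. Symp. Inf. Theory} (2011), p.~2168.

\bibitem{BLM} M. Bayati, M. Lelarge, and A. Montanari, Ann. Appl. Probab.
{\bf 25}, 753 (2015). For message passing on other matrices with little
randomness see R. Dudeja, Y. M. Lu, and S. Sen, Ann. Probab. {\bf 51}, 1616
(2023).

\bibitem{area} C. M\'easson, A. Montanari, and R. Urbanke, IEEE Trans. Inf.
Theory {\bf 54}, 5277 (2008); J. Barbier, N. Macris, M. Dia, and F. Krzakala,
IEEE Trans. Inf. Theory {\bf 66}, 4270 (2020).

\end{thebibliography}

\end{document}
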